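# Reinforcement Learning and Obvious Dominance in Extensive-Form Games

Claude

*Autonomous unpublished manuscript*

Key words: reinforcement learning, extensive-form games, imperfect information, obvious dominance

JEL Classification: C72, D82, D83

**Abstract**

This paper determines what action-based reinforcement learning predicts in finite extensive-form games with perfect recall. We consider valuations that are drawn independently, have full support, are revised only when the action is played, and eventually stay within the range of the payoffs the action yields with non-vanishing frequency. At information sets reached infinitely often, all such rules abandon the actions removed by an iterated deletion of obviously dominated actions. This bound is exact: under one rule, the same in every game, play returns to every surviving pure profile infinitely often with positive probability. A parallel result holds for rules that track average payoffs.

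There are two applications. Among game forms without chance moves or trivial choices, perfect information is necessary and sufficient for all these rules to converge for generic payoffs. With finitely many private-value types and a full-support prior, a social choice function has an obviously strategy-proof implementation if and only if players who recall one past payoff per action can, under suitable tie-breaking, learn pure strategies that implement it in some mechanism.

## 1 Introduction

A player who cannot form a plan for a whole game can still attach a valuation to each action and revise it with experience. Jehiel and Samet [4] and Laslier and Walliser [6] show that particular rules of this kind lead to subgame-perfect play in perfect-information games. Pak [10] and Pak and Xu [11] show that the details of the rule hardly matter. If there are no relevant ties, it is enough that every action keeps being tried and that an action which nearly always pays $u$ is eventually valued at $u$. This suggests that equilibrium requires very little rationality. We ask how far that conclusion reaches in games with imperfect information and chance.

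The difficulty is that the valuations of two actions are formed in different periods, and the opponents may have behaved differently in those periods. A player is therefore sure to rank one action above another only when the worst payoff of the first exceeds the best payoff of the second. This is the comparison behind Li's [7] notion of obvious dominance. We show that its iteration, with Kreps–Wilson consistency deciding which outcomes remain relevant, is exactly what valuation learning predicts.

Theorem 1 shows that every rule in our class abandons the deleted actions at information sets reached infinitely often. Theorem 2, the main result, shows that in no game can any further action be excluded. For games whose moves become public after each stage, Theorem 3 gives a simple memory rule that almost surely retains precisely the surviving actions.

We then characterize the information structures in which all rules that track average payoffs converge for generic payoffs (Theorem 4). Without chance moves or trivial choices, these are exactly the perfect-information structures, which gives a converse to the theorem of [10]. Finally, Theorem 5 gives obvious strategy-proofness a learning foundation. In finite private-value environments, Pak's simple recollection model with suitable tie-breaking can learn pure strategies implementing a social choice function if and only if that function has an obviously strategy-proof implementation.

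Our approach is closest to Friedman and Shenker [1]. They introduce iterated worst-case against best-case deletion in strategic-form games and show that it bounds the play of a class of asynchronous learners. Theorem 1 is an extensive-form counterpart of their bound for a different class of rules. The same strategic-form procedure appears in Halpern and Pass [2], and the use of iterated deletion to bound a whole class of learning rules goes back to Milgrom and Roberts [8]. Osborne and Rubinstein [9] show that comparing single samples can sustain dominated actions. Hansen, Misra, and Pai [3] show that correlated experiments can bias payoff averages. Li's own characterizations of obvious dominance are static. The contribution here is the exact characterization for all finite games with perfect recall, and the two equivalences that accompany it.

Section 2 describes the model. Section 3 presents the assumptions, examples, and results, and Section 4 concludes. The theorems are proved in Appendix A, using two lemmas from Appendix B.

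## 2 The Model

A finite extensive-form game with perfect recall is played in periods $t=1,2,\dots$. All chance moves have positive probability. Let $A_h$ be the set of actions at information set $h$, and let $A$ be the disjoint union of these sets. Let $Z$ be the set of terminal nodes, and let $Z(a)$ contain those whose path uses $a$. The payoff at $z$ to the player who owns $a$ is $u_a(z)$.

A behavior profile $\sigma$ induces a distribution $P_\sigma$ on $Z$. When $\sigma$ is completely mixed, $P_\sigma(\cdot\mid a)$ denotes this distribution conditioned on $Z(a)$.

In period $t$, each action has a random valuation $v_t(a)$. A player who is called on to move takes an action with the highest valuation, breaking ties by a fixed and possibly random rule. If the play ends at $z\in Z(a)$, we say that $a$ was played and paid $u_a(z)$. The numbers of times $a$, $h$, and $z$ have occurred up to period $t$ are $N_t(a)$, $N_t(h)$, and $N_t(z)$. The *empirical distribution* is $(N_t(z)/t)_{z\in Z}$.

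Let $\mathcal F_t$ contain everything that has happened by the end of period $t$, including private randomization. Let $\sigma_t(a)$ be the probability, given $\mathcal F_{t-1}$, that $a$ is chosen if its information set is reached.

## 3 Valuation Processes and Obvious Dominance

**Assumption (V1).** *Given $\mathcal F_{t-1}$, the valuations, chance moves, and tie-breaking draws of period $t$ are independent.*

**Assumption (V2).** *The conditional distribution of $v_t(a)$ has full support on $\mathbb R$ and changes only after a period in which $a$ is played.*

**Assumption (V3).** *Let $\alpha\le\beta$ and $\delta>0$. Almost surely, if $N_t(a)\to\infty$ and the fraction of $a$'s payoffs outside $[\alpha,\beta]$ tends to zero, then*
$$P(\alpha-\delta\le v_t(a)\le\beta+\delta\mid\mathcal F_{t-1})\to1 .$$

**Assumption (V4).** *The conclusion of (V3) holds almost surely whenever $N_t(a)\to\infty$ and every limit point of $a$'s average payoff lies in $[\alpha,\beta]$.*

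A *valuation process* satisfies (V1)–(V3). An *averaging process* satisfies (V1), (V2), and (V4). Since payoffs are bounded, every averaging process is a valuation process. Different actions may be valued by different rules.

Assumptions (V1) and (V2) follow [10]. They imply that $\sigma_t$ is completely mixed and that the outcome of period $t$ has conditional distribution $P_{\sigma_t}$. The case $\alpha=\beta$ of (V3) corresponds to the accuracy requirement in [10]. Intervals are needed here because payoffs need not settle down. Assumption (V4) adds that a player facing independent, identically distributed payoffs learns their mean.

### 3.1 Examples of Valuation Processes

The first two examples are from [10]. Let $\varepsilon_t^a$ be independent copies of a random variable with full support.

In the *sample averaging model*, $v_t(a)$ is the average of $a$'s past payoffs plus $\varepsilon^a_t/\max\{1,N_{t-1}(a)\}$. The average of no payoffs is zero.

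In the *simple recollection model*, each action has an urn containing one wild card and one card for each payoff it has paid. The valuation is read from a uniformly drawn card, and the wild card reads $\varepsilon_t^a$.

The *salient recollection model* uses the same urns but overweights rare memories. The wild card and each distinct payoff are recalled with probabilities proportional to $\psi(f)=1/\log(e/f)$, where $f$ is their share of the cards.

**Proposition 1.** *Sample averaging is an averaging process, and both recollection models are valuation processes.*

*Proof.* Assumptions (V1) and (V2) hold by construction. Under sample averaging, the error vanishes in conditional probability as $N_t(a)\to\infty$, which gives (V4). An urn contains at most $|Z|+1$ kinds of cards, so under either recollection model the total weight is bounded away from zero. Any kind whose share vanishes, including the wild card, has vanishing weight. This gives (V3). □

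### 3.2 Main Results

A *menu* is a set $S\subseteq A$ containing at least one action at every information set. A pure profile is *in* $S$ if all its actions are. For any $a\in A$, let
$$\mathcal P(a,S)=\Big\{\lim_n P_{\sigma^n}(\cdot\mid a):\ \sigma^n\text{ completely mixed},\ \sigma^n(b)\to0\text{ for all }b\notin S\Big\}.$$
This nonempty compact set describes what can follow $a$ under assessments that are consistent in the sense of Kreps and Wilson [5] and supported in $S$.

We define bounds $\underline u(a,S)\le\overline u(a,S)$ in two ways.

- The *ordinal* bounds are the least and greatest $u_a(z)$ over nodes $z$ that have positive probability under some member of $\mathcal P(a,S)$.
- The *cardinal* bounds are the least and greatest expectations of $u_a$ over $\mathcal P(a,S)$.

An action $b\in A_h$ is *obviously dominated given $S$* if
$$\overline u(b,S)<\underline u(a,S)\quad\text{for some }a\in A_h.$$

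Let $\Phi(S)$ be the set of actions in $A$ that are not obviously dominated given $S$. It is a menu, because it contains every action with the greatest lower bound at its information set. Shrinking $S$ narrows the bounds, so $\Phi$ is monotone. Hence $A\supseteq\Phi(A)\supseteq\Phi^2(A)\supseteq\cdots$ stops at a fixed point. We call it $S^o$ for the ordinal bounds and $S^c$ for the cardinal bounds. The cardinal bounds are narrower, so $S^c\subseteq S^o$.

**Theorem 1.** *Under any valuation process the following holds almost surely. If $h$ is reached infinitely often and $b\in A_h\setminus S^o$, then $\sigma_t(b)\to0$ and $N_t(b)/N_t(h)\to0$. Under any averaging process the same holds with $S^c$ in place of $S^o$.*

A rule is *local* if it values an action using only that action's own past payoffs and private randomization. In particular, it knows neither the game nor the calendar time.

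**Theorem 2.** *There is one local rule that generates a valuation process in every game and has the following property. With positive probability, every information set is reached infinitely often, and for every pure profile $s$ in $S^o$ there is a sequence of periods along which*

1. *$\sigma_t\to s$,*
2. *$N_t(s(h))/N_t(h)\to1$ for every $h$, and*
3. *the empirical distribution converges to $P_s$.*

*There is also one local rule that generates an averaging process in every game and has the same property for $S^c$.*

For a large class of games, a much simpler rule retains the surviving actions with probability one. A game has *public stages* if it is played in stages of the following form: chance draws private signals, the players move simultaneously, and then all signals and moves become public. Strategic-form games and static Bayesian games are examples.

**Theorem 3.** *Suppose the game has public stages and the players use salient recollection with uniform tie-breaking. Almost surely, $\liminf_t\sigma_t(a)>0$ for every $a\in S^o$, and $\sigma_t(a)\to0$ for every $a\notin S^o$.*

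To develop intuition, consider first a perfect-information game without chance moves or relevant ties. At a last decision node, the two bounds of each action coincide, so the first round deletes the inferior actions. The bounds then coincide at the preceding nodes, and so on. The procedure is backward induction, and Theorem 1 gives the conclusion of [10].

Next, consider the prisoner's dilemma. Cooperation is strictly dominated, but its best payoff exceeds the worst payoff from defection, so nothing is deleted. A player who remembers mutual cooperation when valuing one action and mutual defection when valuing the other will cooperate. The rule in Theorem 2 switches at random between optimistic and pessimistic readings of each action's record. Whenever these readings line up with a surviving profile, that profile is played for a long time. This in turn renews the records that justify the other surviving profiles.

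Lastly, deleted actions cannot simply be cut from the tree. Suppose player 1 chooses Out, $L$, or $R$, and player 2 moves after $L$ or $R$ without seeing which was chosen. If only $R$ has been deleted, the node after $R$ still matters to player 2, because $R$ may be far more common than $L$ while player 1 is choosing Out. That node becomes irrelevant once Out is deleted too. The sets $\mathcal P(a,S)$ record this distinction.

### 3.3 The Role of Perfect Information

Call a game *ordinally solvable* if all pure profiles in $S^o$ induce the same distribution on $Z$. Define *cardinally solvable* in the same way using $S^c$.

**Corollary 1.** *The empirical distribution converges almost surely under every valuation process if and only if the game is ordinally solvable. It does so under every averaging process if and only if the game is cardinally solvable. In either case the limit is the unique sequential equilibrium outcome.*

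Say that information is *nested* if any two nodes in the same information set are preceded by the same set of players' actions. Since actions are labeled by their information sets, each mover then knows what all earlier movers knew and did. Without chance moves, nested information is perfect information.

**Theorem 4.** *Fix a game form, including its chance probabilities, with at least two actions at every information set.*

*(a) If information is nested, the game is cardinally solvable for all payoffs outside a finite union of hyperplanes.*

*(b) If information is not nested, there is a nonempty open set of payoffs for which the game is neither cardinally nor ordinally solvable.*

Thus, among such game forms without chance moves, the convergence theorem of [10] extends to no other information structure, even if players are required to learn means correctly.

### 3.4 Learning in Mechanisms

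Each of finitely many agents has a finite type set $\Theta_i$, and her utility depends only on the outcome and her own type. A *mechanism* is a finite game form with perfect recall and no chance moves, with an outcome attached to each terminal node. A profile $s$ assigns a pure strategy $s_i(\theta_i)$ to every type. It *implements* the social choice function $f$ if the outcome of $s(\theta)$ is $f(\theta)$ for all $\theta\in\prod_i\Theta_i$.

Following Li [7], the implementation is *obviously strategy-proof* (OSP) if the following holds for each type $\theta_i$, each information set $h$ of $i$ compatible with $s_i(\theta_i)$, and each action $b$ at $h$ that $s_i(\theta_i)$ does not prescribe. Every terminal node through $h$ that is compatible with $s_i(\theta_i)$ is at least as good for $\theta_i$ as every terminal node through $b$. The implementation is *strictly OSP* if these comparisons are strict.

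Now let types be drawn afresh each period from a full-support prior. Each agent observes her own type and keeps separate valuations for each type. An information set of this Bayesian game is *on path* if $s$ reaches it for some type profile. The agents *learn $s$* if the probability of the prescribed action tends to one at every on-path information set that is reached infinitely often.

We also consider *drifting types*, where the prior in each period may be any full-support distribution determined by the past.

**Theorem 5.** *Fix $f$ and a full-support prior.*

*(a) The function $f$ has an OSP implementation if and only if there are a mechanism, a profile $s$ implementing $f$, and a tie-breaking rule under which simple recollection learns $s$ with positive probability. The statement remains true with probability one in place of positive probability.*

*(b) It has a strictly OSP implementation if and only if there are a mechanism and a profile implementing $f$ that every valuation process learns almost surely, under every tie-breaking rule.*

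*(c) It has a strictly OSP implementation if and only if there are a mechanism and a profile implementing $f$ that every averaging process learns almost surely, under every drift of types.*

Part (a) concerns one fixed rule and ranges over all mechanisms, so impossibility results for obvious strategy-proofness become impossibility results for learning. For example, top trading cycles with three or more agents has no OSP implementation on the domain of all strict preferences [7]. Hence no mechanism leads simple recollection to pure strategies that implement it, although it is strategy-proof.

## 4 Concluding Remarks

Under the assumptions studied here, the rationality that reinforcement supplies is iterated obvious dominance. Backward induction is robustly learnable because, with perfect information and neither chance moves nor relevant ties, each of its steps is an obvious comparison.

Theorem 2 describes what the assumptions imply for a class of rules. A particular rule, such as plain sample averaging, may converge in games that are not solvable, and we do not determine when it does. Assumption (V2) excludes deterministic upper-confidence rules. Theorem 5 concerns exact convergence to pure profiles and does not address approximate implementation. All the results are asymptotic.

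## A Proofs of the Theorems

We use Lévy's extension of the Borel–Cantelli lemmas [12, Theorem 12.15] throughout.

**(L)** *Let $E_t\in\mathcal F_t$ and $p_t=P(E_t\mid\mathcal F_{t-1})$. Almost surely, only finitely many $E_t$ occur if $\sum_tp_t<\infty$, and $\sum_{r\le t}I(E_r)\big/\sum_{r\le t}p_r\to1$ if $\sum_tp_t=\infty$.*

### Proof of Theorem 1

The argument is pathwise, outside a null set, and covers both kinds of bounds. Let $H_\infty$ be the collection of information sets reached infinitely often. Suppose that $\sigma_t(b)\to0$ for every $b\notin S$ at sets in $H_\infty$. This is vacuous for $S=A$. We show that it then holds for $\Phi(S)$.

Let $\tilde\sigma_t$ agree with $\sigma_t$ on $H_\infty$. At the other sets, let it be completely mixed, with the probability of actions outside $S$ tending to zero. Let $\rho_t$ be the probability under $\sigma_t$ of meeting a set outside $H_\infty$. By (L), applied to each information set, $\sum_t\rho_t<\infty$. The two profiles give equal probability to every path that avoids those sets, so
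$$|P_{\sigma_t}(z)-P_{\tilde\sigma_t}(z)|\le\rho_t\quad\text{for all }z. \tag{1}$$
Applying (L) to each terminal node gives
$$N_t(z)=(1+o(1))\sum_{r\le t}P_{\tilde\sigma_r}(z)+O(1).$$

Let $h\in H_\infty$ and $a\in A_h$. By Lemma B.1, $N_t(a)\to\infty$. Hence the distribution $(N_t(z)/N_t(a))_{z\in Z(a)}$ is within $o(1)$ of a weighted average of the distributions $P_{\tilde\sigma_r}(\cdot\mid a)$, $r\le t$. The weights are $P_{\tilde\sigma_r}(Z(a))$, and their sum diverges.

Every limit point of $P_{\tilde\sigma_r}(\cdot\mid a)$ lies in $\mathcal P(a,S)$. So every limit point of $(N_t(z)/N_t(a))_{z\in Z(a)}$ lies in its convex hull. The hypothesis of (V3) therefore holds with the ordinal bounds, and that of (V4) holds with the cardinal bounds.

If $\overline u(b,S)<\underline u(a,S)$, it follows that $P(v_t(b)<v_t(a)\mid\mathcal F_{t-1})\to1$, so $\sigma_t(b)\to0$. This completes the induction. The claim about frequencies follows from (L). □

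### Proof of Theorem 2

*The rule.* Let $L_3=0$, and put
$$L_k=\lceil e^{k^3}\rceil\ \ (k>3),\qquad M_k=\lceil e^{k^3+k^2}\rceil\ \ (k\ge3).$$
An action that has been played $n$ times is in *epoch* $k$ if $L_k\le n<L_{k+1}$.

When its count reaches $M_k$, the action receives a *high record* and a *low record* for epoch $k$. In the cardinal rule, both equal its average payoff so far. In the ordinal rule, the action first draws a number $q$ uniformly from $(0,1/2)$, once and for all. The high record is the largest $u$ such that a fraction at least $q$ of its payoffs are at least $u$. The low record is defined symmetrically.

On entering epoch $k$, the action draws a *mood*, optimistic or pessimistic with equal probability. It also draws an *exponent* $w\in\{1,\dots,k\}$ with probability proportional to $2^{-w}$. Its *base value* uses the records of epochs $j$ with $k/2\le j<k$:

- if optimistic, it is the greatest high record plus $k^{-1/2}$;
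- if pessimistic, it is the least low record minus $k^{-1/2}$.

In epoch 3 the base value is zero. In each period of epoch $k$, the valuation equals $k$ with probability $k^{-w}$, is a standard normal draw with probability $k^{-k-1}$, and otherwise equals the base value. All draws are independent.

The rule is local and satisfies (V1) and (V2). As the count grows, the base value is used with probability tending to one, and it is within $k^{-1/2}$ of a record taken at a count tending to infinity. So the ordinal rule satisfies (V3) and the cardinal rule satisfies (V4).

*Step 1: a modified process.* Let $S$ be $S^o$ or $S^c$ as appropriate, and omit $S$ from the notation for the bounds. Constants below depend only on the game.

Fix a large $k_0$. Modify the process so that, in epochs $k<k_0$, the optimistic and pessimistic base values of $a$ are $\overline u(a)+k^{-1/2}$ and $\underline u(a)-k^{-1/2}$. The modification is removed in Step 4.

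Draw all moods and exponents in advance. A pattern $(s,w)$, as defined before Lemma B.2, is *drawn in epoch $j$* if in that epoch exactly the actions of $s$ are optimistic and the exponents are given by $w$. Let $\pi$ be the least positive probability that any $P_{s,w}(\cdot\mid a)$ assigns to a node. Let $E$ be the event that:

1. for every $k\ge k_0$, every pattern in $S$ is drawn in some epoch in $[k/2,k)$;
2. $\big|N_t(z)-\sum_{r\le t}P_{\sigma_r}(z)\big|\le t^{2/3}$ for all $z$ and all $t\ge k_0$;
3. in the ordinal case, every action has $q<\pi/2$.

There are finitely many patterns, and each is drawn in each large epoch with probability bounded away from zero, independently across epochs. So the probability that the first condition fails tends to zero as $k_0\to\infty$. By Azuma's inequality, the second fails with probability at most $2|Z|\sum_{t\ge k_0}e^{-t^{1/3}/2}$. The third has a positive probability that does not depend on $k_0$. Hence $P(E)>0$ for large $k_0$. We work on $E$.

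*Step 2: the epochs overlap.* Let $j\ge k_0/2$. In periods $t\le L_{j+1}$, every action is in epoch $j$ or earlier. An action is chosen if it draws a sufficiently large normal value while its rivals use their base values, which are uniformly bounded. Thus, for a constant $C$,
$$P_{\sigma_t}(z)\ge p_j:=e^{-Cj\log j}\qquad\text{for all }z\text{ and }t\le L_{j+1}.$$

Let $T_j=\lceil2L_j/p_j\rceil$, which is smaller than $M_j$. By period $T_j$, each action has been played at least $2L_j-T_j^{2/3}\ge L_j$ times. Therefore all actions are in epoch $j$ throughout $T_j<t\le L_{j+1}$, and $\sigma_t$ equals a constant profile $\sigma^{(j)}$ in these periods.

For $t\ge M_j$, we have $(T_j+t^{2/3})/(p_jt)=O(1/j)$. Consequently,
$$N_t(z)=t\,P_{\sigma^{(j)}}(z)\,(1+O(1/j))\qquad\text{for all }z\text{ and }M_j\le t\le L_{j+1}. \tag{2}$$
Since $p_jL_{j+1}/M_j\to\infty$, every action takes its records for epoch $j$ at a time covered by (2).

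*Step 3: the records renew themselves.* Call epoch $k$ *adequate* if, for every $a$, the optimistic base value exceeds $\overline u(a)$ and the pessimistic base value is below $\underline u(a)$. Epochs before $k_0$ are adequate by construction.

Suppose that $j\ge k_0/2$ is adequate and that a pattern $(s,w)$ in $S$ is drawn in it. Because $S=\Phi(S)$, we have $\overline u(s(h))\ge\underline u(b)$ for every $b\in A_h$. So $s(h)$ has the strictly highest base value at $h$.

A rival $b$ is chosen if it draws the value $j$ and all other actions at $h$ use their base values. It is chosen only if it draws $j$ or some action at $h$ makes a normal draw. Hence
$$\sigma^{(j)}(b)=j^{-w(b)}(1+O(1/j))\quad\text{for }b\ne s(h). \tag{3}$$
By (2) and (3), when any action $a$ takes its records, the distribution of terminal nodes among its past plays is within $O(1/j)$ of $P_{s,w}(\cdot\mid a)$.

Now let $k\ge k_0$, and suppose all earlier epochs are adequate. Fix $a$.

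In the cardinal case, Lemma B.2 gives a pattern under which the expected payoff of $a$ is $\overline u(a)$. That pattern is drawn in $[k/2,k)$. The resulting high record is at least $\overline u(a)-O(1/k)$, and the added $k^{-1/2}$ outweighs the error.

In the ordinal case, apply Lemma B.2 to the indicator of a node attaining $\overline u(a)$. Some pattern gives that node probability at least $\pi$. When this pattern is drawn, the node's share exceeds $q$, so the high record is at least $\overline u(a)$.

Low records are treated symmetrically. Thus epoch $k$ is adequate, and by induction all epochs are.

Every pure profile in $S$ belongs to a pattern, and that pattern is drawn in infinitely many epochs $j$. At the periods $t=L_{j+1}$, (2) and (3) give all the conclusions of the theorem.

*Step 4: removing the modification.* Choose $T$ so that, with positive probability, $E$ occurs and every action has entered epoch $k_0$ by period $T$. Condition on the moods, exponents, and numbers $q$. Every sequence of $T$ terminal nodes has positive probability under the original rule, since its behavior is completely mixed. After a sequence in which every action has entered epoch $k_0$, the original and modified processes have the same continuation law. So the conclusions hold with positive probability under the original rule. □

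### Proof of Theorem 3

Below, $c$ denotes positive constants that depend only on the game and the wild-card distribution. Let $D=|A|$.

With public stages, $P_\sigma(z\mid b)$ is a positive constant times the product of the probabilities of the other actions on the path to $z$ in the stage of $b$ and later stages. So the nodes that determine the ordinal bounds of $b$ given $S^o$ are those for which all these actions lie in $S^o$. Call them *relevant* for $b$.

An action is chosen if its wild card is drawn and exceeds a constant above all payoffs, while the rival valuations stay below that constant. Hence $\sigma_t(a)\ge c/\log(et)$ for every $a$. By (L), every terminal node occurs infinitely often and
$$N_t(z)\Big/\sum_{r\le t}P_{\sigma_r}(z)\to1.$$
Theorem 1 now gives the claim for actions outside $S^o$.

Let $\mu_t=\min\{\sigma_r(a):r\le t,\ a\in S^o\}>0$. If $z$ is relevant for $b$, then $P_{\sigma_r}(z\mid b)\ge c\mu_t^D$ for all $r\le t$. For all large $t$, the payoff $u_b(z)$ therefore has a share of at least $c\mu_t^D$ in $b$'s urn. This holds whether or not $b\in S^o$.

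Let $a\in S^o$. If $a$ recalls its upper bound and each rival recalls its lower bound, then $a$ has a highest valuation. So, for all large $t$,
$$\sigma_{t+1}(a)\ge c\,\psi(c\mu_t^D)^D .$$
The right side exceeds $\mu_t$ once $\mu_t$ is small enough. Hence the positive nonincreasing sequence $\mu_t$ cannot tend to zero. □

### Proof of Corollary 1

We first record a fact that is also used in the next proof.

**(E)** *Let completely mixed profiles $\sigma^n$ converge to $\sigma$, with each $P_{\sigma^n}(\cdot\mid a)$ converging. Suppose every action in the support of $\sigma$ maximizes the limiting conditional expected payoff at its information set. Then the support of $\sigma$ lies in $S^c$.*

Indeed, if the support lies in $S$, each limiting expectation lies between the cardinal bounds given $S$. A maximizing action is then not obviously dominated, so the support lies in $\Phi(S)$. Induction proves (E). In particular, every sequential equilibrium is supported in $S^c\subseteq S^o$.

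Suppose the game is solvable, and let $S$ be the corresponding fixed point. The outcome distribution of a behavior profile supported in $S$ is a mixture of those of pure profiles in $S$, so it equals their common distribution $P^*$. This applies to all sequential equilibria, which exist by [5]. It also applies to the limit points of $\tilde\sigma_t$ in the proof of Theorem 1. By (1), $P_{\sigma_t}\to P^*$, and by (L) the empirical distribution converges to $P^*$.

If the game is not solvable, Theorem 2 gives a process whose empirical distribution has two distinct limit points with positive probability. □

### Proof of Theorem 4

(a) Let $a\in A_h$. The same actions precede every node of $h$, so their probabilities cancel from $P_\sigma(\cdot\mid a)$. This distribution is therefore a polynomial in the behavior at information sets that follow $a$. Each such set is preceded by more actions than $h$ is.

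Use backward induction on the number of preceding actions. Suppose $S^c$ has a single action at every set following $h$. Then each $\mathcal P(a,S^c)$, $a\in A_h$, is a single distribution, taken from a finite list that does not depend on the payoffs. Distinct actions at $h$ have disjoint sets $Z(a)$. So outside finitely many hyperplanes their expected payoffs differ, and $S^c$ has a single action at $h$.

(b) There are nodes $x,x'$ in an information set $h$ and an action $b$, at another set $g$, that precedes $x$ but not $x'$. Choose distinct $a,a'\in A_h$. Choose a terminal node $z$ following $a$ at $x$, and a terminal node $z'$ following $a'$ at $x'$ whose path avoids $b$. The latter is possible because $g$ has another action.

Let $p$ be the least product of chance probabilities along a path, and put $\eta=p/4$ and $\delta=p\eta/4$. Consider any payoffs that, for every player, are within $\delta$ of
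$$1\text{ at }z,\qquad \eta\text{ at }z',\qquad -\eta\text{ on }Z(b)\setminus\{z\},\qquad 0\text{ elsewhere}.$$

We use the following construction twice. Declare some actions forbidden, leaving at least one at each information set. Take a Nash equilibrium of the agent form in which forbidden actions have probability exactly $\epsilon$ and all others have probability at least $\epsilon$. Let $\epsilon\to0$ along a subsequence on which the profile and all conditional distributions converge. Supported actions are optimal among the permitted ones, so (E) applies if no forbidden action is better.

First, forbid all departures from the path to $z$ at the information sets on that path. These sets are reached with positive probability, so ex ante payoffs can be compared. Conforming gives at least $p-\eta-\delta$, and a forbidden deviation gives at most $\eta+\delta$, which is smaller. By (E), some pure profile in $S^c$ reaches $z$ with positive probability.

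Second, forbid $b$ and all departures from the path to $z'$ at the sets on that path. Conforming gives at least $p\eta-\delta$. A deviation at one set on this path rules out $z'$. It cannot reach $z$, which requires both $a$ and $b$. So it gives at most $\delta$, which is smaller.

It remains to check $b$ when $g$ is off that path. Given $b$, the probability of $z$ is at most $\epsilon$, since $a$ follows $b$ on the path to $z$. So the limiting conditional payoff of $b$ is at most $-\eta+\delta$, whereas every other action at $g$ gives at least $-\delta$. By (E), some pure profile in $S^c$ gives $z$ probability zero.

The game is therefore not cardinally solvable, and hence not ordinally solvable. □

### Proof of Theorem 5

*Sufficiency.* Take an OSP implementation $s$ and fix a type $\theta_i$. We use backward induction over her information sets that are compatible with $s_i(\theta_i)$. Let $h$ be such a set, reached infinitely often, and let $a$ be the prescribed action. By Lemma B.1, every action at $h$ is played infinitely often.

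By perfect recall, each visit to one of her sets following $a$ is also a play of $a$. By the induction hypothesis and (L), she later departs from $s_i(\theta_i)$ in a vanishing fraction of the plays of $a$.

Let $m$ be her worst payoff through $h$ when she follows $s_i(\theta_i)$. The fraction of $a$'s payoffs below $m$ thus tends to zero, while no rival action ever pays more than $m$. Under simple recollection with ties broken in favor of $s$, this gives $\sigma_t(a)\to1$. If the implementation is strictly OSP, (V3) gives the same conclusion for every valuation process and tie-breaking rule. The argument does not depend on how types are drawn, so it proves sufficiency in all three parts.

*Pruning.* For necessity, start from a mechanism and a profile $s$ implementing $f$. As in [7], delete every node that $s$ reaches for no type profile. By perfect recall, the types of $i$ compatible with a node are the same throughout her information set. So the remaining nodes of that set have the same remaining actions, and the result is a mechanism. Where a prescribed action has been deleted, which happens only at sets incompatible with that type, prescribe any remaining action. The profile still implements $f$.

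In the pruned mechanism, fix $\theta_i$, a compatible set $h$ with prescribed action $a$, and another action $b$ at $h$. Let $z$ be a terminal node through $h$ compatible with $s_i(\theta_i)$, and let $z'$ be a terminal node through $b$. Write $u$ for the utility of $\theta_i$. We must show $u(z')\le u(z)$ in part (a), and $u(z')<u(z)$ in parts (b) and (c).

The node $z$ is reached by $s(\theta_i,\theta_{-i})$ for some $\theta_{-i}$, and $z'$ is reached by $s(\theta')$ for some $\theta'$. Return to the unpruned Bayesian game, and consider the path to $z'$ with types $(\theta_i,\theta'_{-i})$. Along it, the other agents' information sets are on path and their actions are the prescribed ones. Let agent $i$'s actions on it from $h$ onward be $b=b_1,\dots,b_n$, at sets $h_1,\dots,h_n$.

*Necessity in (a) and (b).* Work on the event that simple recollection learns $s$. By induction along paths, all on-path sets are reached infinitely often. Hence the probability of $z$ with types $(\theta_i,\theta_{-i})$ has a positive limit, and the share of $u(z)$ in $a$'s urn is eventually bounded away from zero.

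Call a payoff or valuation *good* if it is at least $u(z')$. We claim that the share of good cards in each $b_r$'s urn is eventually bounded away from zero.

Along the path to $z'$, the product of the prior and the other agents' probabilities is eventually at least some $p>0$. By perfect recall, agent $i$'s earlier probabilities cancel on conditioning. So, given $b_r$, the probability of reaching $h_{r+1}$ is eventually at least $p$. The same bound holds for reaching $z'$ given $b_n$. By (L) and Lemma B.1, every $b_r$ is played infinitely often, and the claim holds for $r=n$.

Suppose it holds for $r+1$. At every late visit to $h_{r+1}$, the highest valuation is good with probability bounded away from zero. So for some $\gamma>0$, at each such visit there is an action $e$ that is chosen with a good valuation with probability at least $\gamma$.

Let $G(e)$ count the good payoffs of $e$, and call $e$ *rich* when
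$$G(e)+1\ge\gamma\,(N(e)+1).$$
The action just described is rich, since only $G(e)+1$ of its $N(e)+1$ cards can read good. By (L), a rich action is chosen in a fraction at least $\gamma-o(1)$ of the visits to $h_{r+1}$.

On the other hand, up to period $t$ an action $e$ can have been chosen while rich at most $(G_t(e)+1)/\gamma$ times. Therefore
$$\sum_{e\in A_{h_{r+1}}}(G_t(e)+1)\ \ge\ (\gamma^2-o(1))\,N_t(h_{r+1})\ \ge\ (\gamma^2p-o(1))\,N_t(b_r).$$
All these good payoffs also enter $b_r$'s urn, which proves the claim.

It follows that the event $\{v_t(b)\ge u(z'),\ v_t(a)=u(z)\}$ eventually has conditional probability bounded away from zero. If $u(z')>u(z)$, this contradicts $\sigma_t(a)\to1$, proving (a). Under uniform tie-breaking, it also gives a contradiction when $u(z')=u(z)$. Since simple recollection is a valuation process, this proves (b).

*Necessity in (c).* Let the type profile be chosen by an additional player with a constant payoff, and let everyone use the cardinal rule of Theorem 2. This produces an admissible drift of types. All actions of the additional player lie in $S=S^c$. By Theorem 2, almost sure learning of $s$ requires that $S$ contain only the prescribed action at every on-path set. In particular, $\underline u(a,S)\le u(z)$.

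We show by backward induction that $\overline u(b_r,S)\ge u(z')$. Take a pure profile in $S$ that selects the types $(\theta_i,\theta'_{-i})$ and follows $b_{r+1},b_{r+2},\dots$ as long as these actions lie in $S$. At the first $b_k\notin S$ with $k>r$, if there is one, let it take an action $e$ with the greatest lower bound. Let $y$ be the terminal node reached when agent $i$ follows the path to $z'$ through $b_r$ and this profile is otherwise played.

Agent $i$'s earlier probabilities again cancel on conditioning. So the point mass at $y$ lies in $\mathcal P(b_r,S)$, and also in $\mathcal P(e,S)$ if $e$ is used. Either $y=z'$, or
$$u(y)\ge\underline u(e,S)>\overline u(b_k,S)\ge u(z').$$
This completes the induction.

Finally, $a$ is the only surviving action at $h$. It therefore has the greatest lower bound there, and it obviously dominates $b$. Hence
$$u(z')\le\overline u(b,S)<\underline u(a,S)\le u(z).\qquad\square$$

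## B Auxiliary Lemmas

The first lemma adapts the exploration argument of [10].

**Lemma B.1.** *Under any valuation process, almost surely, every action at an information set reached infinitely often is played infinitely often.*

*Proof.* Let $C$ exceed all payoffs. Suppose $h$ is reached infinitely often and $a\in A_h$ is played finitely often. By (V2), the conditional probability of $v_t(a)>C$ is eventually a positive constant.

For each rival $b$, the conditional probability of $v_t(b)<C$ is eventually bounded away from zero. This follows from (V2) if $b$ is played finitely often, and from (V3) otherwise. By (V1), $\liminf_t\sigma_t(a)>0$.

By (L), the conditional probabilities of reaching $h$ have an infinite sum. The conditional probabilities of playing $a$ then also have an infinite sum, which contradicts (L). □

Let $M=|A|+1$. A *pattern in $S$* is a pair $(s,w)$, where $s$ is a pure profile in $S$ and $w:A\to\{1,M\}$. Give each action $b$ not used by $s$ probability $\epsilon^{w(b)}$, and give $s(h)$ the remaining probability at $h$. Let $P_{s,w}(\cdot\mid a)$ be the limit of the resulting conditional distribution as $\epsilon\to0$. It belongs to $\mathcal P(a,S)$.

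**Lemma B.2.** *For every menu $S$, action $a$, and function $\phi:Z\to\mathbb R$, the greatest expectation of $\phi$ over $\mathcal P(a,S)$ is attained by a pattern in $S$.*

*Proof.* Let $0<\delta<\epsilon<1/|A|$. Consider the profiles that give every action probability at least $\delta$ and every action outside $S$ probability at most $\epsilon$. They form a product of polytopes, one for each information set.

As a function of the behavior at one information set, the expectation of $\phi$ under $P_\sigma(\cdot\mid a)$ is a ratio of affine functions with a positive denominator. Changing one set at a time shows that its maximum is attained at a product of vertices. At a vertex, all actions but one have probability $\delta$ or $\epsilon$, and the remaining action lies in $S$. There are finitely many types of such products, independently of $\delta$ and $\epsilon$.

Let $\sigma^n$ define a member of $\mathcal P(a,S)$, and fix $\epsilon$. For large $n$, the profile $\sigma^n$ lies in the product of polytopes for all small $\delta$. Let $\delta\to0$, then $n\to\infty$, and then $\epsilon\to0$. The limiting expectation along $\sigma^n$ is at most the greatest iterated limit over the vertex types.

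For a given type, the iterated limit selects the nodes of $Z(a)$ with the fewest $\delta$-actions and, among those, the fewest $\epsilon$-actions. It weights them by their chance probabilities. Since $M$ exceeds the number of actions on any path, this is the distribution of the pattern with exponent $M$ on the $\delta$-actions and exponent 1 on the $\epsilon$-actions. □
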